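# Projection and Contraction Methods under a Piecewise Solvability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun's projection and contraction method assumes that $F(x)^T(x-x^*)\ge0$ for every feasible $x$ and every solution $x^*$. We require this inequality only for the nearest of $m$ unknown centers, with additive weights allowed. This admits several isolated attracting solutions. For a normalized Lipschitz problem on a compact convex subset of $R^n$, we find an $\varepsilon$-solution with $O(n^2m\log(m/(\sigma\varepsilon)))$ evaluations of $F$, where $\sigma$ is a separation margin. If the centers are at distance at least $\rho$ from the boundary, then $O(n^3m^2\log(m/(\rho\varepsilon)))$ evaluations suffice for any margin. These two bounds count evaluations and not arithmetic work. We also give an explicit projection method with $O(\sigma^{-2}\varepsilon^{-2}\log(1/\varepsilon))$ steps. With weights, and with $\sigma,\varepsilon$ polynomially small in $m$, every deterministic method needs $m$ evaluations in the worst case, already in the plane.

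## 1 Introduction

Let $X\subset R^n$ be nonempty, closed and convex, and let $F:X\to R^n$. The variational inequality problem asks for $x^*\in X$ such that

$$F(x^*)^T(x-x^*)\ge0\quad\forall x\in X.\tag{1.1}$$

When $X$ is a box, this is the nonlinear complementarity problem with bounds. Write $X^*$ for the solution set and $P_X$ for the Euclidean projection, and put

$$e(x,\beta)=x-P_X[x-\beta F(x)],\quad\beta>0.\tag{1.2}$$

The solutions are the zeros of $e(\cdot,1)$. We call $x\in X$ an *$\varepsilon$-solution* if $\|e(x,1)\|\le\varepsilon$.

For $s>0$, $\alpha,\eta\in(0,1)$ and $\gamma\in(0,2)$, Sun [19] introduced the iteration

$$\bar x^k=P_X[x^k-\beta_kF(x^k)],\qquad x^{k+1}=P_X\Big[x^k-\gamma\eta\,\frac{F(x^k)^T(x^k-\bar x^k)}{\|F(\bar x^k)\|^2}F(\bar x^k)\Big].\tag{1.3}$$

Here $\beta_k$ is the first of $s,s\alpha,s\alpha^2,\dots$ for which $[F(\bar x^k)-\eta F(x^k)]^T(x^k-\bar x^k)\ge0$. He proved convergence for continuous $F$ under the *solvability condition*

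$$X^*\ne\emptyset,\qquad F(x)^T(x-x^*)\ge0\quad\forall x\in X,\ x^*\in X^*.\tag{1.4}$$

His proof turns on one estimate, [19, (3.18)], which says that the distance to the *nearest* solution decreases. But (1.4) ties $F(x)$ to all solutions, however remote, and forces $X^*$ to be convex. Is the problem still tractable if the inequality holds only for the nearest of several unknown points?

**Definition 1.1.** A *model* consists of centers $z_1,\dots,z_m\in X$ and real weights $w_1,\dots,w_m$. Its pieces $q_j$, gaps $h_j$ and cells $C_j$ are given by

$$q_j(x)=\|x-z_j\|^2+w_j,\quad q=\min_jq_j,\quad h_j=q_j-q,\quad C_j=\{x\in X\mid h_j(x)=0\}.$$

The mapping $F$ is said to

(a) satisfy the *piecewise solvability condition* $PS(m)$ if, for some model with at most $m$ pieces,

$$F(x)^T(x-z_j)\ge0\quad\text{for all }j\text{ and all }x\in C_j;\tag{1.5}$$

(b) satisfy $PS(m)$ with *margin* $\sigma\in(0,1]$ if, in addition, for each $j$ there is $y_j\in X$ with

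$$q_i(y_j)\ge q_j(y_j)+\sigma\quad\forall i\ne j.\tag{1.6}$$

With zero weights, (1.5) is the inequality for the nearest center, and (1.6) holds when the centers are $\sqrt\sigma$ apart. The condition $PS(1)$ is the Minty condition, which follows from (1.4). As $m$ grows, the class comes to include every nondegenerate smooth gradient field pointing out of a ball (Theorem 4.1).

Under (1.4) or the Minty condition, extragradient methods need $O(\varepsilon^{-2})$ evaluations of a Lipschitz mapping [6,13]. Anagnostides, Farina, Sandholm and Zhang [1] obtained running time polynomial in $n$ and $\log(1/\varepsilon)$, by using an extragradient step to produce a strict cut. They also cover a range of the weak Minty condition of [7]. Soleymani, Farina and Jaillet [17] extended this approach to inclusions, and asked whether strict cuts and such query bounds exist under conditions weaker than Minty's.

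All of these results measure progress toward one fixed point. Inequalities for the nearest solution occur in optimization [3,22], but with a positive quadratic right-hand side, under which plain gradient steps contract. Localized Minty conditions give local convergence [8]. We know of no earlier global bound under (1.5). Already for $m=2$, the Minty and weak Minty conditions can fail, and (1.3) can cycle (Section 4).

In this paper we answer the above question affirmatively for Lipschitz mappings on compact sets. Our main results, Theorems 3.3 and 3.5, extend the polynomial evaluation bound of [1], though not its running time, to $PS(m)$. For Lipschitz variational inequalities, they thus supply a condition of the kind sought in [17].

The difficulty is that the relevant center jumps from cell to cell, and an extragradient step can land in the wrong cell. We show that a strict cut survives for a suitable average of the centers, whose coefficients decay like a reciprocal power of the gaps.

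## 2 Basic Preliminaries

Unless stated otherwise, $0<\varepsilon\le1/2$, the set $X$ is compact and convex, and

$$\operatorname{diam}X\le1,\qquad\|F(x)\|\le1,\qquad\|F(x)-F(y)\|\le\|x-y\|\quad\forall x,y\in X.\tag{2.1}$$

Any Lipschitz problem on a compact convex set takes this form after rescaling $x$ and $F$. By (2.1), the function $x\mapsto F(x)^T(x-z)$ is 2-Lipschitz on $X$ for each $z\in X$. Each algorithm is given those of $m,\sigma,\rho$ that it uses. It is never given the model.

**Lemma 2.1** [21]. The mapping $P_X$ is nonexpansive, and $[v-P_X(v)]^T[P_X(v)-z]\ge0$ for all $v\in R^n$ and $z\in X$.

**Lemma 2.2** [9]. For $x\in X$ and $0<\beta\le1$, we have $\|e(x,\beta)\|\ge\beta\|e(x,1)\|$.

**Lemma 2.3.** Let $Y\subset R^n$ be nonempty, compact and convex, and let $T_1,\dots,T_N:Y\to Y$ be continuous. Then there is $x\in Y$ such that, for every $g\in R^n$, at least $N/(n+1)$ indices $i$ satisfy $g^T(x-T_i(x))\le0$.

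**Proof.** Let $\omega(x,g)$ be the $\lceil N/(n+1)\rceil$-th largest of the numbers $g^TT_i(x)$, and put

$$\Gamma(x)=\{c\in Y\mid g^Tc\le\omega(x,g)\ \ \forall g\}.$$

Rado's centerpoint theorem [15] says that the convex hull of any $N$ points contains a point $c$ such that each closed half-space containing $c$ contains at least $N/(n+1)$ of them. Hence $\Gamma(x)\ne\emptyset$. The values of $\Gamma$ are convex, and its graph is closed because $\omega$ is continuous. Kakutani's theorem gives $x\in\Gamma(x)$. □

The next theorem bounds the failure of (1.5) outside a cell. Part (i) uses the Slater-point argument of [16], and part (ii) uses the idea of Brøndsted and Rockafellar [2]. Let $X_\rho$ be the set of points whose closed $\rho$-ball lies in $X$. It is compact and convex, and it is empty if $\rho>1/2$.

**Theorem 2.1.** Suppose that a model satisfies (1.5).

(i) If it has margin $\sigma$, then with $K=2/\sigma$,

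$$F(x)^T(x-z_j)\ge-Kh_j(x)\quad\forall x\in X,\ \forall j.\tag{2.2}$$

(ii) If its centers lie in $X_\rho$, then with $A=2/\rho\ge4$,

$$F(x)^T(x-z_j)\ge-A\sqrt{h_j(x)}\quad\forall x\in X_{\rho/2},\ \forall j.\tag{2.3}$$

**Proof.** Write $h=h_j(x)$. Each difference $q_j-q_i$ is affine, with gradient $2(z_i-z_j)$.

(i) Put $\theta=h/(h+\sigma)$ and $y=x+\theta(y_j-x)$. For $i\ne j$ we have $(q_j-q_i)(y)\le(1-\theta)h-\theta\sigma=0$. Thus $y\in C_j$ and $\|y-x\|\le h/\sigma$. Now (1.5) at $y$ gives (2.2).

(ii) The left side of (2.3) is at least $-1$, so we may assume $\sqrt h\le\rho/2$. Let $y$ minimize the convex function $h_j(y)+\|y-x\|^2$ over $R^n$. Then $\|y-x\|\le\sqrt h$, so $y\in X$. The optimality condition gives $x-y=z'-z_j$, where $z'$ is a convex combination of centers whose cells contain $y$. By (1.5), $F(y)^T(y-z')\ge0$. Hence $F(y)^T(y-z_j)\ge-\sqrt h$, and therefore $F(x)^T(x-z_j)\ge-3\sqrt h$. □

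**Remark 2.1.** The condition $PS(m)$ always holds with some positive margin if it holds at all. Delete repeated pieces, and pieces whose cells have empty interior in the affine hull of $X$. The remaining cells still cover $X$, and an interior point of $C_j$ serves as $y_j$. When all cells are nonempty, any two weights differ by at most 1. After a common shift we may therefore assume $w_j\in[0,1]$.

For compact $Y\subset X$ and $0<\nu\le1$, fix maximal $\nu$-separated subsets of $Y$ and of $[0,1]$. Let $\mathcal M(Y,\nu)$ consist of the models with exactly $m$ pieces, repetitions allowed, whose centers and weights come from these subsets. Comparison of volumes gives

$$|\mathcal M(Y,\nu)|\le(3/\nu)^{(n+1)m}.\tag{2.4}$$

**Lemma 2.4.** Let $0<\delta\le1$, and let a model with at most $m$ pieces satisfy (1.5). In case (i) of Theorem 2.1, some model in $\mathcal M(X,\delta/7)$ satisfies

$$F(x)^T(x-z_j)\ge-K(h_j(x)+\delta)\quad\forall x\in X,\ \forall j.\tag{2.5}$$

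In case (ii), some model in $\mathcal M(X_\rho,\delta^2/9)$ satisfies

$$F(x)^T(x-z_j)\ge-A\big(\sqrt{h_j(x)}+\delta\big)\quad\forall x\in X_{\rho/2},\ \forall j.\tag{2.6}$$

**Proof.** Normalize the weights as in Remark 2.1. Repeat pieces until there are $m$, which preserves (2.2) and (2.3). Then round each center and weight by at most $\nu$. On $X$, this changes $q_j$ by at most $3\nu$, $h_j$ by at most $6\nu$, and $F(x)^T(x-z_j)$ by at most $\nu$. It remains to note that $6K\nu+\nu\le7K\nu$ and $A\sqrt{6\nu}+\nu\le3A\sqrt\nu$. □

## 3 Algorithms and Convergence Properties

Our first method contracts $q$ in place of the distance to $X^*$. It is an inexact proximal point method, whose inner loop is the fixed point iteration used in [14].

**ALGORITHM I**

Given $x^0\in X$ and $\beta=\sigma/4$.
For $k=0,1,\dots$, while $x^k\notin X^*$:

1. Put $y^0=x^k$ and $y^{i+1}=P_X[x^k-\beta F(y^i)]$, up to the first $i$ for which
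$$\|y^{i+1}-y^i\|\le\|y^{i+1}-x^k\|^2.\tag{3.1}$$
2. Set $x^{k+1}=y^{i+1}$.

**Theorem 3.1.** Suppose that (2.1) holds and $F$ satisfies $PS(m)$ with margin $\sigma$, for any $m$. Then

$$\sum_k\|e(x^k,1)\|^2\le72/\sigma^2.\tag{3.2}$$

An $\varepsilon$-solution is reached after $O(\sigma^{-2}\varepsilon^{-2}\log(1/\varepsilon))$ evaluations and projections. Every cluster point of $\{x^k\}$ is a solution, and the sequence converges if $X^*$ is finite.

**Proof.** Put $a=\|e(x^k,\beta)\|\ge\beta\|e(x^k,1)\|$. The inner map is a contraction with factor $\beta\le1/4$. Hence $\|y^{i+1}-y^i\|\le\beta^ia$ and $\|y^{i+1}-x^k\|\ge2a/3$. So (3.1) holds once $\beta^i\le4a/9$. If $\|e(x^k,1)\|>\varepsilon$, this happens by $i=2+\lceil\log_4(1/\varepsilon)\rceil$.

Let $x^k\in C_j$, and write $d=\|x^{k+1}-x^k\|$. By Lemma 2.1, (3.1) and (2.2),

$$\begin{aligned}q_j(x^{k+1})&\le q_j(x^k)-d^2-2\beta F(y^i)^T(x^{k+1}-z_j)\\&\le q(x^k)-(1-2\beta)d^2+2\beta Kh_j(x^{k+1}).\end{aligned}$$

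Since $2\beta K=1$, the last term is exactly what is gained by changing cells. Therefore

$$q(x^{k+1})\le q(x^k)-d^2/2\le q(x^k)-\sigma^2\|e(x^k,1)\|^2/72.$$

On $X$ we have $\min_jw_j\le q\le1+\min_jw_j$. This proves (3.2), the bound on the work and the claim about cluster points. Also $\|x^{k+1}-x^k\|\to0$, so the set of cluster points is connected. It is a single point if $X^*$ is finite. □

We now make the dependence on $\varepsilon$ and $\sigma$ logarithmic. With $K=2/\sigma$, put

$$\beta=\frac{\varepsilon^2}{36m^2K^2},\qquad\delta=\frac{\beta\varepsilon^2}{8mK}.\tag{3.3}$$

We use the search direction of [11,18,20],

$$g(x)=e(x,\beta)/\beta-F(x)+F(\bar x),\qquad\bar x=x-e(x,\beta).\tag{3.4}$$

To a model $M$ with $m$ pieces we attach the continuous mapping

$$T_M(x)=\sum_j\lambda_jz_j,\qquad\lambda_j=\frac{1/u_j}{\sum_i1/u_i},\qquad u_j=h_j(x)+\delta.\tag{3.5}$$

Since $\min_ju_j=\delta$, we have

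$$1/\delta\le\sum_i1/u_i\le m/\delta,\qquad\sum_j\lambda_ju_j\le m\delta.\tag{3.6}$$

**Theorem 3.2.** Suppose that (2.1) holds and $M$ satisfies (2.5), with the parameters (3.3). If $x\in X$ is not an $\varepsilon$-solution, then

$$g(x)^T(x-T_M(x))>0.\tag{3.7}$$

**Proof.** Write $e=e(x,\beta)$, $g=g(x)$ and $a_j=g^T(x-z_j)$. Lemmas 2.1 and 2.2 give $\beta\varepsilon<\|e\|\le\beta$. Hence

$$\|e-\beta g\|\le\beta^2,\qquad g^Te\ge(1/\beta-1)\|e\|^2\ge\beta\varepsilon^2/2=4mK\delta.$$

Lemma 2.1 also gives $g^T(\bar x-z_j)\ge F(\bar x)^T(\bar x-z_j)$. Choose $p$ with $\bar x\in C_p$. Then

$$h_j(\bar x)=h_j(x)-h_p(x)+2e^T(z_j-z_p).\tag{3.8}$$

Applying (2.5) at $\bar x$, we obtain for every $j$

$$a_j\ge K\big[4m\delta-u_j+h_p(x)-2e^T(z_j-z_p)\big].\tag{3.9}$$

We estimate the last term in two ways. First, $e^T(z_j-z_p)\le\beta$, so

$$a_j/u_j\ge-K(1+2\beta/\delta)\ge-17mK^2/\varepsilon^2.\tag{3.10}$$

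Second, $e^T(z_j-z_p)\le\beta(a_p-a_j)+\beta^2$, and $2\beta^2\le m\delta$. So

$$(1-2\beta K)a_j+2\beta Ka_p\ge K[3m\delta-u_j+h_p(x)].\tag{3.11}$$

Suppose that (3.7) fails, that is, $\sum_j\lambda_ja_j\le0$. Average (3.11) with the coefficients $\lambda_j$. By $2\beta K\le1$ and (3.6),

$$2\beta a_p\ge2m\delta+h_p(x)\ge u_p.$$

Thus $a_p/u_p\ge18m^2K^2/\varepsilon^2$. Adding (3.10) for $j\ne p$ gives $\sum_ja_j/u_j>0$, a contradiction. □

Theorem 3.2 lets us discard models. The scheme of discarding candidates at a balanced point, whose existence comes from a fixed point theorem, was used for contraction mappings in [5,10].

**ALGORITHM II**

Given the parameters (3.3), put $\mathcal M_0=\mathcal M(X,\delta/7)$.
For $k=0,1,\dots$:

1. Choose $x^k\in X$ by Lemma 2.3, applied to the mappings $T_M$, $M\in\mathcal M_k$.
2. Evaluate $F(x^k)$, and stop if $\|e(x^k,1)\|\le\varepsilon$.
3. Calculate $g(x^k)$ by (3.4).
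4. Set $\mathcal M_{k+1}=\{M\in\mathcal M_k\mid g(x^k)^T(x^k-T_M(x^k))>0\}$.

**Theorem 3.3.** Suppose that (2.1) holds and $F$ satisfies $PS(m)$ with margin $\sigma$. Then ALGORITHM II finds an $\varepsilon$-solution with at most

$$1+8(n+1)^2\,m\,\ln\frac{15m}{\sigma\varepsilon}\tag{3.12}$$

evaluations of $F$.

**Proof.** Step 1 does not evaluate $F$, so a completed iteration costs two evaluations. By Lemma 2.3, it removes at least the fraction $1/(n+1)$ of the models. By Lemma 2.4 and Theorem 3.2, one model is never removed. After $k$ completed iterations, (2.4) gives

$$1\le\exp(-k/(n+1))\,(21/\delta)^{(n+1)m}.$$

Finally, $21/\delta=48384\,m^3\sigma^{-3}\varepsilon^{-4}\le(15m/(\sigma\varepsilon))^4$. □

When the centers lie in $X_\rho$, we can dispense with the margin. Inequality (2.6) is too weak for the proof of Theorem 3.2. However, it loses too much only when the step is comparable to one of the $m$ numbers $\sqrt{h_j(x)}+\delta$. We therefore keep many steps available. With $A=2/\rho$, replace (3.3) by

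$$B=\frac{5Am^2}{\varepsilon^2},\quad\tau=\frac{\varepsilon^4}{288A^2B},\quad J=2m(n+1),\quad\delta=\frac{\tau^{2J}}m,\quad\beta=\frac{4Am\delta}{\varepsilon^2}.\tag{3.13}$$

Define $T_M$ by (3.5), but now with $u_j=\sqrt{h_j(x)}+\delta$. The bounds (3.6) remain true. Each step $t$ in the set $\mathcal S=\{\tau,\tau^3,\dots,\tau^{2J-1}\}$ satisfies

$$\beta\le t\le\rho/2\le1/4,\qquad m\delta\le\tau t.$$

Call $M$ *regular* at $(x,t)$ if no $u_j$ lies in the interval $(\tau t,t/\tau)$. For $x\in X_\rho$ put

$$g(x,t)=(1-\beta/t)F(x)+(\beta/t)F(x-tF(x)).\tag{3.14}$$

**Theorem 3.4.** Suppose that (2.1) holds and $M$ satisfies (2.6), with the parameters (3.13). Let $x\in X_\rho$ and $t\in\mathcal S$. If $\|F(x)\|>\varepsilon$ and $M$ is regular at $(x,t)$, then $g(x,t)^T(x-T_M(x))>0$.

**Proof.** Suppose not. Write $T=T_M(x)$, $\bar x=x-tF(x)\in X_{\rho/2}$ and $a_j=F(x)^T(x-z_j)$. Since $\|g(x,t)-F(x)\|\le\beta$, we have $\sum_j\lambda_ja_j\le\beta$. By (3.6),

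$$\sum_ja_j/u_j\le m\beta/\delta=4Am^2/\varepsilon^2.$$

Each term on the left is at least $-A$ by (2.6). Hence $|a_j|\le Bu_j$ for all $j$.

Choose $p$ with $\bar x\in C_p$. As in (3.8),

$$h_j(\bar x)=h_j(x)-h_p(x)+2t(a_p-a_j)\le h_j(x)+2tBu_j+[2tBu_p-h_p(x)].$$

If $u_p\le\tau t$, the bracket is at most $2B\tau t^2$. Otherwise regularity gives $u_p\ge t/\tau\ge\max\{2\delta,8Bt\}$. Then $h_p(x)\ge u_p^2/4\ge2tBu_p$, and the bracket is nonpositive. In both cases

$$\sqrt{h_j(\bar x)}+\delta\le u_j+\sqrt{2tBu_j}+t\sqrt{2B\tau}.$$

Average this with the coefficients $\lambda_j$. Since $\sum_j\lambda_ju_j\le\tau t$ and the square root is concave, the right side averages to at most $3t\sqrt{2B\tau}=t\varepsilon^2/(4A)$. So (2.6) at $\bar x$ gives $F(\bar x)^T(\bar x-T)\ge-t\varepsilon^2/4$.

Also $F(\bar x)^T(x-\bar x)\ge t(1-t)\|F(x)\|^2\ge3t\varepsilon^2/4$. Adding, we get $F(\bar x)^T(x-T)\ge t\varepsilon^2/2$. By (2.6) and (3.6), $F(x)^T(x-T)\ge-Am\delta$. Therefore

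$$g(x,t)^T(x-T)\ge-Am\delta+\beta\varepsilon^2/2=Am\delta>0,$$

a contradiction. □

**ALGORITHM III** (a variant of ALGORITHM II without a margin)

Given the parameters (3.13), put $\mathcal M_0=\mathcal M(X_\rho,\delta^2/9)$.
For $k=0,1,\dots$:

1. Choose $x^k\in X_\rho$ by Lemma 2.3, applied to the mappings $T_M$, $M\in\mathcal M_k$.
2. Evaluate $F(x^k)$, and stop if $\|F(x^k)\|\le\varepsilon$.
3. Choose $t_k\in\mathcal S$ so that as many models of $\mathcal M_k$ as possible are regular at $(x^k,t_k)$.
4. Obtain $\mathcal M_{k+1}$ by removing the regular models with $g(x^k,t_k)^T(x^k-T_M(x^k))\le0$.

**Theorem 3.5.** Suppose that (2.1) holds and $F$ satisfies $PS(m)$ with centers in $X_\rho$. Then ALGORITHM III finds a point with $\|F(x)\|\le\varepsilon$, and hence an $\varepsilon$-solution, with $O(n^3m^2\log(m/(\rho\varepsilon)))$ evaluations of $F$. The implied constant is absolute.

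**Proof.** The $J$ intervals $(\tau t,t/\tau)$, $t\in\mathcal S$, are disjoint. So at a given point, each model fails to be regular for at most $m$ steps. For the step $t_k$, the fraction of models that are not regular is thus at most $m/J=1/(2n+2)$. By Lemma 2.3, step 4 removes at least the fraction $1/(2n+2)$.

By Lemma 2.4 and Theorem 3.4, one model is never removed. By (2.4), there are at most $2(n+1)^2m\ln(27/\delta^2)$ completed iterations, each costing two evaluations. Finally, (3.13) gives $\ln(1/\delta)=O(nm\log(m/(\rho\varepsilon)))$. □

**Remark 3.1.** ALGORITHMS II and III store exponentially many models. We do not know whether polynomial running time is possible, even for $m=2$. We also do not know whether the margin can be removed when centers lie on the boundary.

## 4 Examples and a Lower Bound

In this section we examine the scope of the condition and the role of $m$. The two examples and Theorem 4.1 are stated without the normalization (2.1).

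**Example 1.** Let $X=[-2,2]^n$ and $\|z\|=1$. Let $D$ be skew-symmetric with $Dz=0$, and put

$$F(x)=\|x\|^2x-(z^Tx)z+Dx.$$

This is the field of a rank-one factorization problem with a rotation added. With $r=\|x\|$ and $a=z^Tx$,

$$F(x)^T(x-z)=r^4-r^2a-a^2+a.$$

This expression is concave in $a$. It equals $r^4$ at $a=0$ and $r(r-1)^2(r+1)$ at $a=r$, so it is nonnegative when $z^Tx\ge0$. Since $F$ is odd, $PS(2)$ holds with centers $\pm z$ and zero weights.

For any $x^*$ we have $F(tz)^T(tz-x^*)=(t^3-t)(t-z^Tx^*)$. This has a simple zero at one of $t=0,\pm1$, where $\|F(tz)\|^2$ has a double zero. So the weak Minty inequality $F(x)^T(x-x^*)\ge-\mu\|F(x)\|^2$ fails at interior points for every $x^*$ and every $\mu\ge0$.

**Example 2.** Take any $s,\alpha,\eta$ in (1.3) and any $\gamma\in[8/5,2)$, such as the value $1.95$ used in [19]. On $X=[-3,3]$, let $F$ be odd, continuous, piecewise linear and positive on $(-1,0)\cup(1,3]$, with

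$$F(2)=\frac5{2s},\qquad F(-1/2)=\frac58\gamma\eta F(2).$$

Then $PS(2)$ holds with centers $\pm1$ and zero weights. From $x^0=2$, the first trial point $-1/2$ is accepted, and $x^1=-2$. By symmetry, (1.3) cycles.

**Theorem 4.1.** Let $X$ be a ball and $F=\nabla f$, where $f$ is $C^3$ near $X$. Suppose that $F$ points strictly outward on the boundary and that all critical points of $f$ in $X$ are nondegenerate. Then $F$ satisfies $PS(m)$ for some finite $m$.

**Proof.** Multiplying $f$ by a small positive constant, we may assume that $\|\nabla^2f\|\le1/2$ and $x-F(x)/2\in X$ on $X$. There are finitely many critical points, all interior. For each critical point $x^*$ and all small $\mu>0$, we first construct finitely many pieces whose minimum $u$ has two properties:

(a) $u(x^*)<f(x^*)$;

(b) if $x\in X$ and $u(x)\le f(x)+\mu^2$, then $F(x)^T(x-z)\ge0$ for the center $z$ of each piece attaining $u(x)$.

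Translate so that $x^*=0$ and $f(0)=0$. Then $f(x)\le\|x\|^2/4$. Let $H=\nabla^2f(0)$, and let $c\le1/2$ be the least modulus of its eigenvalues. If $H$ is positive definite, the single piece $\|x\|^2-\mu^2$ works, because (b) then concerns only points with $\|x\|\le2\mu$.

Otherwise write $x=\mu y$, and split $y=y_++y_-$ along the positive and negative spectral subspaces of $H$. Fix an integer $N\ge10/c+3$ and put $\zeta=c/(2N)$. Let $V$ be a finite $\zeta$-net of the unit sphere of the negative subspace. Take the pieces

$$\mu^2(\|y-kv\|^2-4k),\qquad k=1,\dots,N,\quad v\in V.$$

Then $u(0)=-4\mu^2$, which gives (a). Put $b=\max_{v\in V}v^Ty$, so that $(1-\zeta)\|y_-\|\le b\le\|y_-\|$. Minimizing over real $k$ gives

$$u(x)/\mu^2\ge\|y\|^2-(b+2)^2\ge\|y_+\|^2-4\|y_-\|-4.$$

Let $x$ be as in (b). Since $f(x)\le\mu^2\|y\|^2/4$, the vector $y$ is bounded in terms of $N$. For small $\mu$, Taylor's formula therefore gives

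$$f(x)/\mu^2\le\|y_+\|^2/4-c\|y_-\|^2/2+1.$$

Hence $c\|y_-\|^2/2\le4\|y_-\|+6$, and so $\|y_-\|\le10/c$. A minimizing piece thus has $|k-b-2|\le1/2$, which gives $k\ge\|y_-\|+1$. Its vector $v$ is within $\zeta$ of $y_-/\|y_-\|$ if $y_-\ne0$. It follows that

$$(Hy)^T(y-kv)\ge c\|y_+\|^2+(c-N\zeta)\|y_-\|\ge c^2\|y\|^2/20.$$

Since $F(\mu y)=\mu Hy+O(\mu^2\|y\|^2)$ and $y-kv$ is bounded, (b) holds for small $\mu$.

Now fix $\mu$ and collect these pieces for all critical points. For $p$ in a finite $\nu$-net of $X$, add the piece

$$q_p(x)=f(p)+F(p)^T(x-p)+\|x-p\|^2,$$

whose center is $z_p=p-F(p)/2\in X$. We have $\frac12\|x-p\|^2\le q_p(x)-f(x)\le2\|x-p\|^2$. So the minimum $q$ of all pieces satisfies $q\le f+2\nu^2$. If $2\nu^2\le\mu^2$, property (b) gives (1.5) for the pieces of the first kind.

If $q_p$ attains $q(x)$, then $\|x-p\|\le2\nu$, and $u(x)\ge f(x)$ for each of the functions $u$. By (a) and compactness, $\|F(x)\|$ is then bounded below by a positive constant independent of $\nu$. For small $\nu$,

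$$F(x)^T(x-z_p)\ge\|F(x)\|\,(\|F(x)\|/2-3\nu)\ge0.\qquad□$$

Finally we show that the factor $m$ in (3.12) is needed. The next lemma is the known $\Omega(1/\varepsilon)$ bound for approximate fixed points of Lipschitz self-maps of a square, written for a rescaled displacement.

**Lemma 4.1** [4,12]. Let $X=[0,1/2]^2$. There is $c_0\in(0,1]$ with the following property. For any deterministic rule that chooses $x^1,\dots,x^m\in X$ from the earlier values of $G$, there is a 1-Lipschitz $G:X\to R^2$ such that $x-G(x)\in X$ on $X$ and $\|G(x^i)\|\ge c_0/m$ for all $i$.

**Theorem 4.2.** There are absolute constants $c_1,c_2>0$ such that the following holds for $X=[0,1/2]^2$, every $m\ge1$, $\sigma=c_1m^{-16}$ and $\varepsilon=c_2m^{-9}$. Suppose that a deterministic method finds an $\varepsilon$-solution for every $F$ satisfying (2.1) and $PS(m)$ with margin $\sigma$. Then it makes at least $m$ evaluations on some such $F$.

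**Proof.** Put

$$a=\frac{c_0}m,\quad\ell=\frac{a^2}{8m},\quad\theta=\frac{\ell^2}8,\quad r=\frac{\theta a^2}8,\quad\sigma=\frac{r^2}2,\quad\varepsilon=\frac{ra}4.$$

Answer the method's queries with $(r/2)G$, and let $P$ consist of the first $m$ points that it queries or returns. Choose $G$ by Lemma 4.1, so that $\|G\|\ge a$ on $P$. Define

$$F(x)=\tfrac12\max\{0,\,r-\operatorname{dist}(x,P)\}\,G(x).$$

This mapping satisfies (2.1) and agrees with the answers on $P$. At points of $P$ we have $\|e(x,1)\|=\|F(x)\|>\varepsilon$. It remains to find a model for $F$.

Join two points of $P$ if their distance is at most $\ell$, and call the connected components clusters. In each cluster choose a point $\hat x$, and attach to the cluster the point $b=\hat x-G(\hat x)\in X$. For $x\in X$ within $r$ of the cluster,

$$G(x)^T(x-b)\ge a^2-2m\ell\ge a^2/2.\tag{4.1}$$

Let $\{p_j\}$ be a maximal $r$-separated subset of $P$, and let $b_j$ be the point attached to the cluster of $p_j$. Take the at most $m$ pieces

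$$q_j(x)=(1-\theta)\|x-p_j\|^2+\theta\|x-b_j\|^2,$$

with centers $z_j=(1-\theta)p_j+\theta b_j\in X$. For $i\ne j$, the difference $q_i(p_j)-q_j(p_j)$ is at least $(1-\theta)r^2$ if $p_i$ and $p_j$ share a cluster. Otherwise it is at least $(1-\theta)\ell^2-\theta$. So (1.6) holds with $y_j=p_j$.

Let $x\in C_j$ and $F(x)\ne0$. Then $x$ is within $r$ of a cluster, and within $2r$ of some $p_k$ in that cluster. Thus $q_k(x)\le4r^2+\theta<\ell^2/4$. Every piece from another cluster is at least $(1-\theta)(\ell-r)^2>\ell^2/2$ at $x$. Hence $p_j$ lies in the same cluster as $p_k$, and $\|x-p_j\|\le\|x-p_k\|\le2r$. By (4.1),

$$G(x)^T(x-z_j)\ge-2r+\theta a^2/2>0,$$

which proves (1.5). □

**Remark 4.1.** For the parameters of Theorem 4.2, the bound (3.12) is $O(m\log(2m))$. In this range ALGORITHM II is therefore optimal among deterministic methods, up to a logarithmic factor in the number of evaluations. We make no such claim for the factor $n^2$.
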